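\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\Exp}{\mathrm{Exp}}

\title{Stochastic SIS epidemics on open networks:\\ A sharp threshold and mean-field critical exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exact Markovian SIS epidemic on a sparse open network. Agents arrive at Poisson times, possibly infected, connect at random to those present, and leave after exponential stays. The connection probability of two agents is comparable to the product of their weights, which have finite mean, divided by the population size. On closed power-law networks, mean-field theory is known to predict a threshold that does not exist. We show that any positive turnover rate changes this. In the large-population limit, a single threshold separates logarithmic from exponential extinction times, and it is positive if and only if the weights have a finite second moment. When the threshold is positive and finite, the stationary level of infection, as a function of the infection rate and of the imported infection, satisfies the mean-field equation of state up to constant factors. This determines its critical exponents, including the value $1/(\tau-3)$ predicted by Pastor-Satorras and Vespignani for degree exponents $3<\tau<4$. For weights with a finite second moment, the threshold is also asymptotic to that of the expected graph when all degrees are scaled up.
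\end{abstract}

\section{Introduction}

The SIS (Susceptible-Infected-Susceptible) model describes infections that leave no immunity. Its basic questions are where the epidemic threshold lies and how much infection there is near it. Both are usually answered by a mean-field calculation, which neglects correlations and substitutes the expected graph for the random one. For power-law degrees with exponent $\tau$, Pastor-Satorras and Vespignani found in this way a positive threshold when $\tau>3$, and an endemic level of order $(\beta-\beta_c)^{1/(\tau-3)}$ when $3<\tau<4$ \cite{PSV}. On closed networks these predictions fail. A hub is reinfected by its own neighbors for a very long time, and the threshold is zero even for $\tau>3$ \cite{BBCS,CD}. A positive threshold requires an exponential moment of the degrees \cite{HD,BNNS}, and temporary immunity does not restore it on power-law networks \cite{HDM}.

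Time-varying edges lead to yet another behavior. When every agent resamples its connections at a constant rate, a phase of fast extinction appears for $\tau>4$, but not for $3<\tau<4$ \cite{JM}. The endemic level at small infection rates has been found for several such models with zero threshold \cite{JLM}, and a sharp threshold is known for regular graphs with switching edges \cite{SOV,SV}. Critical exponents are known on regular trees \cite{Wu,Sch}. We are not aware of a determination of critical exponents at a positive threshold for the exact SIS process on a sparse scale-free network.

In these works the set of agents is fixed. Births and deaths of nodes were studied non-rigorously, for SIR and SIRS models, in \cite{PCC}. Vizuete, Frasca and Panteley \cite{VFP} formulated the SIS epidemic as an open multi-agent system and asked how much infection is sustained by the arrivals. They considered the mean-field equations on a dense Erd\H{o}s--R\'enyi graph, approximated arrivals and departures by replacements on the expected graph, and bounded two moments of the infection level under the stability condition of the closed system. They supported the approximation by simulations and proposed more general connection rules as a next step.

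In this paper we address their question for the exact stochastic dynamics on sparse networks, below, at and above the threshold. We assume exponential stays and a connection kernel comparable to a product of weights with finite mean. For every positive turnover rate, the threshold is positive exactly when the weights have a finite second moment (Theorem~\ref{thm:threshold}), and it separates logarithmic from exponential extinction times (Theorem~\ref{thm:time}). The main result, Theorem~\ref{thm:state}, states that whenever the threshold is positive and finite, the infection level obeys the mean-field equation of state up to constant factors. No regularity of the weight distribution is needed. For power laws, the exponents of \cite{PSV} for the endemic level follow (Corollary~\ref{cor:exponents}). Thus predictions that are false for closed networks are true for open ones.

The difficulty is that reinfections prevent the epidemic from being a branching process, even on a tree. Since stays are finite, a positive fraction of the edges transmit once and never transmit back. Cutting these edges gives an exact single-type branching process, whose individuals are whole epidemics with reinfection. We control its offspring law by two inequalities modeled on those of Aizenman and Newman for percolation \cite{AN}, proved here without a third moment of the degrees. The imported infection plays the role of the external field of \cite{AB}. A different branching structure, created by edge switching, is used in \cite{SOV,SV}.

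\section{Mean-field predictions on closed networks}\label{sec:closed}

We first recall the calculation of \cite{PSV}. Let the agents have weights distributed as $W$, the weight being the expected degree. On the expected graph, the infection probability $x_w$ of an agent of weight $w$ follows
\[
\dot x_w=-\delta x_w+\beta w(1-x_w)\theta,\qquad \theta=\E[Wx_W]/\E W,
\]
where $\beta$ and $\delta$ are the infection and recovery rates. A positive equilibrium exists when $\beta>\beta_{\rm mf}=\delta\,\E W/\E W^2$. If $\E W^2<\infty$, it satisfies
\[
\frac{\beta}{\beta_{\rm mf}}-1=\frac{\beta}{\delta\,\E W}\,\E\Big[W^2\frac{\beta W\theta}{\delta+\beta W\theta}\Big].
\]
Write $f\asymp g$ when $cg\le f\le Cg$ for positive constants $c,C$. Near the threshold we get $\beta-\beta_{\rm mf}\asymp G(\theta)$, where
\begin{equation}\label{eq:G}
G(x)=\E\big[W^2\min(1,Wx)\big].
\end{equation}
This function is continuous and nondecreasing, and $G(ax)\le aG(x)$ for $a\ge1$. We say that $W$ has \emph{exponent} $\tau$ if $\Pp(W>x)\asymp x^{1-\tau}$ for $x\ge1$. Integrating the tail gives, as $x\downarrow0$,
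\begin{equation}\label{eq:Gcases}
G(x)\asymp\begin{cases}x,&\E W^3<\infty,\\ x\log(1/x),&\tau=4,\\ x^{\tau-3},&3<\tau<4.\end{cases}
\end{equation}
Only these properties of $G$ are used in the proofs.

\section{Open stochastic SIS epidemics}

The model has a size parameter $n$, a turnover rate $\mu>0$, a recovery rate $\delta>0$, an infection rate $\beta>0$ and an importation probability $m\in[0,1]$.

\begin{assumption}[Types]\label{ass:types}
Types belong to a standard probability space $(S,\pi)$, and type $z$ has weight $w(z)\ge1$. The weight $W$ of a $\pi$-distributed type has mean $\bar w<\infty$. The kernel $\kappa$ is measurable and symmetric, and for some $0<\kappa_0\le\kappa_1$,
\[
\kappa_0\,w(z)w(z')/\bar w\le\kappa(z,z')\le\kappa_1\,w(z)w(z')/\bar w .
\]
\end{assumption}

\begin{assumption}[Arrivals and departures]\label{ass:arrivals}
Agents arrive at the times of a Poisson process of rate $\mu n$, with independent types of law $\pi$ and independent stays of law $\Exp(\mu)$. An arrival of type $z$ connects to each present agent of type $z'$ independently, with probability $\min(1,\kappa(z,z')/n)$. An edge lasts until one of its ends leaves.
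\end{assumption}

\begin{assumption}[Infection]\label{ass:infection}
Each arrival is infected independently with probability $m$. An infected agent recovers at rate $\delta$ and infects each neighbor at rate $\beta$.
\end{assumption}

These assumptions hold throughout. At each time the network is an inhomogeneous random graph \cite{BJR} on a Poisson number of agents with mean $n$. Sparse Erd\H{o}s--R\'enyi graphs, Chung--Lu graphs, and graphons bounded away from zero and infinity are included. If the infection probability of an arrival is itself random, as in \cite{VFP}, only its mean $m$ matters. Unlike in \cite{VFP}, the departure rate is per agent.

The population is empty infinitely often, so the process has a unique stationary regime. With $x_i\in\{0,1\}$ the state of agent $i$, we measure the infection by
\[
V_n=\|x\|^2/n,
\]
which is the aggregate function of \cite{VFP} normalized by the mean population.

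We write $\hat\pi(dz)=w(z)\pi(dz)/\bar w$ for the size-biased type law and $\nu=\E W^2/\bar w$ for its mean weight. When $\nu<\infty$, the operator $Kf(z)=\int\kappa(z,z')f(z')\pi(dz')$ is Hilbert--Schmidt on $L^2(\pi)$. It represents the expected graph, and we denote its largest eigenvalue by $\lambda_1$.

\section{A tree as an approximation}

In the stationary network, the types and stays of all agents form a Poisson process of intensity $n\,\pi\otimes\Lambda$, where $\Lambda(dI)=\mu^2e^{-\mu(b-a)}\,da\,db$ on intervals $I=[a,b]$. The measure $\Lambda$ is invariant under translation and reflection. Its restriction to $\{I\ni t\}$ is a probability measure, under which $t-a$ and $b-t$ are independent $\Exp(\mu)$ variables.

We use the graphical construction \cite{Lig}. Agents carry recovery marks at rate $\delta$, and edges carry arrows at rate $\beta$ in each direction. An \emph{infection path} moves forward in time and may jump along arrows. It occupies an agent only during its stay, and it never crosses a recovery mark.

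\begin{definition}[Tree]
The root of $\T$ has a type $z$, weight $w=w(z)$ and stay $[0,L]$. Every vertex $v$, with type $z_v$, weight $w_v$ and stay $I_v=[a_v,b_v]$, has children whose types and stays form a Poisson process of intensity $\kappa(z_v,z')\pi(dz')\Lambda(dI)$. Vertices carry recovery marks, and each is \emph{flagged} independently with probability $m$. The edge to a child $c$ carries down arrows (toward $c$) and up arrows on $I_c$. This edge together with the subtree of $c$ is the \emph{branch} of $c$.
\end{definition}

Only finitely many children have a stay meeting $I_v$. The others play no role, but keeping them makes the family of branches at $v$ invariant under time shifts.

A vertex $v$ is infected at time $t$ if an infection path leads from the root at time $0$ to $(v,t)$. Let $\sigma_v$ be its first infection time and $t_v$ its total infected time. A \emph{hit} is a flagged vertex that is infected at the end of its stay. For $t\in I_v$, let $\T_v^t$ be the subtree of $v$ with time shifted by $-t$, viewed as a new tree whose root has stay $[0,b_v-t]$.

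Under $\Pp$, the root has type law $\hat\pi$ and an independent $L\sim\Exp(\mu)$. Under $\Pp^\circ$ the type law is $\pi$ instead. Define
\[
\rho(\beta,m)=\Pp^\circ(\text{there is a hit})\quad(m>0),\qquad \rho(\beta,0)=\lim_{m\downarrow0}\rho(\beta,m).
\]
This function is nondecreasing in both variables. The \emph{threshold} is
\[
\beta_c=\inf\{\beta>0:\rho(\beta,0)>0\}\in[0,\infty].
\]

\begin{lemma}[Arrows]\label{lem:mecke}
Condition on everything except the family $\omega$ of branches at $v$. Let $\xi_c$ be the branch of $c$, and let $(c,t)$ run over the down arrows from $v$. For $g\ge0$,
\[
\E\sum_{(c,t)}g(t,\xi_c,\omega\setminus\xi_c)=\beta\iint\kappa(z_v,z)\,\E g(t,\xi_{z,t},\omega)\,\pi(dz)\,dt .
\]
Here $\xi_{z,t}$ is an independent branch with one extra down arrow at $t$. Its top vertex has type $z$ and stay $[t-L',t+L]$, with $L,L'$ independent $\Exp(\mu)$ variables.
\end{lemma}
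\begin{proof}
The Mecke formula \cite[Theorem~4.1]{LP} states that $\E\sum_{\xi\in\omega}f(\xi,\omega\setminus\xi)=\int\E f(\xi,\omega)M(d\xi)$ for a Poisson process $\omega$ of intensity $M$. Apply it to the branches, and then to the down arrows on one edge.
\end{proof}

Since $\kappa(z_v,z)\pi(dz)\le\kappa_1w_v\hat\pi(dz)$, in upper bounds we may count the down arrows $(c,t)$ at rate $\kappa_1\beta w_v$, with $\T_c^t$ of law $\Pp$ and independent of the other branches. For sums over two distinct children we apply the lemma twice.

\begin{lemma}[First infections]\label{lem:first}
Let $g(v)\ge0$ be a fixed function of the branch of $v$ seen from time $\sigma_v$, and let $\bar g(z)$ be its mean for $\xi_{z,0}$ seen from time $0$. Writing $|v|$ for the generation, we have for every root law
\begin{equation}\label{eq:first}
\E\sum_{|v|=j+1,\ \sigma_v<\infty}g(v)\le\beta\,\E\sum_{|v|=j}t_v\int\kappa(z_v,z)\bar g(z)\pi(dz)\le\kappa_1\beta\Big(\int\bar g\,d\hat\pi\Big)\E\sum_{|v|=j}w_vt_v .
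\end{equation}
\end{lemma}
\begin{proof}
A vertex is first infected by a down arrow, at a time when its parent is infected even if the branch of that vertex is deleted. Sum over all arrows with this property and apply Lemma~\ref{lem:mecke}.
\end{proof}

The next result combines duality with local convergence, as is done for other dynamic graphs in \cite{DJ}.

\begin{proposition}[Large populations]\label{prop:limit}
For $m>0$, the stationary value of $V_n$ converges in $L^2$ to $\rho(\beta,m)$ as $n\to\infty$.
\end{proposition}
\begin{proof}
Add an agent of type law $\pi$, present at time $0$, and explore breadth first the graph of all past and future agents. The new neighbors of an explored agent $v$ form a Poisson process. Its intensity is $\min(n,\kappa(z_v,z))\pi(dz)\Lambda(dI)$, restricted to stays meeting $I_v$ and multiplied by the probability of having no edge to the agents explored earlier. This finite intensity converges in $L^1$ to that of the tree. The probability of any further edge among the agents found tends to zero. Hence the neighborhood of any fixed radius converges in total variation to that of $\T$. In the same way, two added agents have asymptotically independent neighborhoods.

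The added agent is infected at time $0$ exactly when an infection path leads to it from the arrival of an infected agent. Reverse time and the arrows, and flag the agents that arrived infected. The law of the network is unchanged, and this event becomes the existence of a hit.

It remains to show that hits are local. Let $v_j$ be the first vertex of generation $j$ to be infected. Call it successful if it is flagged and has no recovery mark in $[\sigma_{v_j},b_{v_j}]$. The event that an arrow $(c,t)$ is the one that first infects generation $j$ does not involve the flag of $c$ or its future after $t$. By Lemma~\ref{lem:mecke}, given the earlier generations and the existence of $v_j$, success has probability $q=m\mu/(\mu+\delta)$. So the probability of reaching generation $k$ without a hit inside the first $k$ generations is at most $(1-q)^k$.

Letting $n$ and then $k$ tend to infinity, one added agent is infected with probability tending to $\rho$, and two with probability tending to $\rho^2$. The Mecke formula gives $\E V_n\to\rho$ and $\E V_n^2\to\rho^2$.
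\end{proof}

\begin{remark}[Replacements]
Suppose that there are exactly $n$ agents, each replaced at rate $\mu$ by a newcomer who draws a new type, state and edges. The neighbors of an explored agent are then a superposition of $n-O(1)$ independent small contributions with the same Poisson limit, and the proof gives the same $\rho$. In this sense replacements are an exact substitute for arrivals and departures. Freezing the sampled edges is different: a healthy replacement is then just another recovery, and the network is closed.
\end{remark}

\subsection{Transmissions without return}

Fix $B>0$. We couple all $\beta\in(0,B]$ by placing \emph{candidate} arrows at rate $B$ in each direction, with independent uniform labels in $[0,B]$. The arrows are the candidates with label at most $\beta$. Unless stated otherwise, constants depend only on $B$, $\delta$, $\mu$ and the data of Assumption~\ref{ass:types}.

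\begin{definition}[Core]
The branch of a child $c$ of $v$ is \emph{single} if its edge has exactly one candidate, this candidate points down, and an independent coin of success probability $\kappa_0w_vw_c/(\bar w\kappa(z_v,z_c))$ succeeds. The \emph{core} is the tree left after deleting all single branches.
\end{definition}

The core does not depend on the labels. By Poisson thinning, the single branches at the core vertices are, given the core, independent Poisson processes. Those at $v$ whose candidate is an arrow at time $t$, with type $z$ and stay $[t-l',t+l]$, have intensity
\[
\kappa_0w_v\,\hat\pi(dz)\;\beta\,dt\;\mu^2e^{-(\mu+2B)(l+l')}\,dl\,dl' .
\]
They therefore occur at rate $\alpha\beta w_v$, where $\alpha=\kappa_0\mu^2/(\mu+2B)^2$. The trees $\T_c^t$ that they start have one common law $\Pp^*$, under which the root has type law $\hat\pi$ and $L\sim\Exp(\mu+2B)$. Comparing root laws, and using $w\ge1$, gives
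\begin{equation}\label{eq:density}
\Pp^*\le C\,\Pp,\qquad\Pp^\circ\le C\,\Pp .
\end{equation}

No infection returns from a single branch, so the epidemic in the core is autonomous. Let $Z$ be the number of core vertices infected at the end of their stay, and set
\[
Y=\sum_{v\in\text{core}}w_vt_v,\qquad\chi(\beta)=\E Y,\qquad\Gamma=1+\chi,\qquad R(\beta)=\alpha\beta\,\E^*Y .
\]
Given the core, a Poisson number of single branches with mean $\alpha\beta Y$ is infected. Thus the infected single branches form a Galton--Watson process of mean $R(\beta)$. Since $Y$ is nondecreasing in $\beta$, so is $R(\beta)/\beta$. For $m>0$, the probability $u=\Pp^*(\text{there is a hit})$ is at least $cm$, and
\begin{equation}\label{eq:fixed}
1-u=\E^*\big[(1-m)^Ze^{-\alpha\beta uY}\big],\qquad 1-\rho=\E^\circ\big[(1-m)^Ze^{-\alpha\beta uY}\big].
\end{equation}
Let $\varphi(y)=e^{-y}-1+y$. When $R<\infty$, the first identity can be written as
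\begin{equation}\label{eq:exact}
(1-R)u+\E^*\varphi(\alpha\beta uY)=\E^*\big[(1-(1-m)^Z)e^{-\alpha\beta uY}\big].
\end{equation}
The next two sections estimate the two terms on the left.

\section{First moment and threshold}

From now on, $Y(\T_c^t)$ denotes the value of $Y$ for the tree $\T_c^t$. The upper bounds from Lemmas~\ref{lem:mecke} and~\ref{lem:first} hold with the same proofs in the core, and in the core cut after a given generation. Splitting an infection path at its last visit to the root gives
\begin{equation}\label{eq:plus}
Y\le Y^+:=wL+\sum_{(c,t):\,0<t<L}Y(\T_c^t),\qquad\E[Y^+\mid z,L]\le C\Gamma wL,
\end{equation}
where the sum is over the down arrows from the root in the core. In the same way, an infected vertex $v$ and its descendants contribute at most $Y^+(\T_v^{\sigma_v})$ to $Y$. Summing \eqref{eq:first} over the generations gives, for $F\ge0$,
\begin{equation}\label{eq:sum}
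\E\sum_{v\in\text{core},\ \sigma_v<\infty}F(\T_v^{\sigma_v})\le C\Gamma\,\E F .
\end{equation}
If $F$ depends on the generation, the same holds with the supremum of its means. Taking $F=1$ gives $\E Z\le C\Gamma$.

Let $\Omega$ be the event that $L>1$ and the root has no recovery mark in $[0,1]$. It is independent of the root type, has positive probability under all three laws, and implies $Y\ge w$. From \eqref{eq:density}, \eqref{eq:fixed} and $u\ge cm$ we obtain
\begin{equation}\label{eq:rhou}
c\beta u\le\rho\le C\Gamma u .
\end{equation}

\begin{lemma}[Reproduction number]\label{lem:R}
For $\beta\le B$ we have $\chi\le C\,\E^*Y$, and $\rho(\beta,0)>0$ if and only if $R(\beta)>1$. If $\beta<\beta_c$, then $\E\sum_{v:\,\sigma_v<\infty}w_v<\infty$, the sum being over the whole tree.
\end{lemma}
\begin{proof}
Let $f(l)=\E[Y\mid L=l]$, which is nondecreasing. Let $f^+(l)$ be the same quantity with the recovery marks of the root erased. Group the infection paths by the unit interval in which they last leave the root. Shift invariance of the branches gives
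\[
f(l)\le f^+(l)\le\lceil l\rceil f^+(1)\le\lceil l\rceil e^{\delta}f(1).
\]
Hence $\chi\le Cf(1)\le C\,\E^*Y$.

If $R\le1$, then $\Gamma<\infty$, and \eqref{eq:exact} gives $\E^*\varphi(\alpha\beta uY)\le C\Gamma m$. So $u\to0$ as $m\downarrow0$, and $\rho(\beta,0)=0$ by \eqref{eq:rhou}. If $R>1$, we use $1\ge\E^*[1-e^{-\alpha\beta uY}]/u$, which follows from \eqref{eq:fixed}. The right side increases to $R$ as $u\downarrow0$. So $u$ is bounded away from zero uniformly in $m$, and $\rho(\beta,0)>0$.

If $\beta<\beta_c$, take $B>\beta$. Since $R\le1$ slightly to the right of $\beta$, and $R(\beta)/\beta$ is nondecreasing, we have $R(\beta)<1$. In particular $\nu<\infty$, because $Y\ge w$ on $\Omega$. Summing over the Galton--Watson generations, the mean of $\sum_vw_vt_v$ over the whole tree is $\chi/(1-R)<\infty$. Now apply \eqref{eq:first} with $g(v)=w_v$.
\end{proof}

\begin{theorem}[Threshold]\label{thm:threshold}
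Under Assumptions~\ref{ass:types}--\ref{ass:infection}, $\beta_c>0$ if and only if $\E W^2<\infty$. In that case
\[
\beta_c\ge\frac{\mu}{\lambda_1},\qquad\text{and}\qquad\beta_c\le\frac{\delta+\mu}{\lambda_1-1}\quad\text{if }\lambda_1>1 .
\]
Moreover, if $\E W^2<\infty$, the threshold $\beta_c(d)$ of the kernel $d\kappa$ satisfies $d\lambda_1\beta_c(d)\to\delta+\mu$ as $d\to\infty$.
\end{theorem}
\begin{proof}
If $\E W^2=\infty$, then $\E^*Y\ge\Pp^*(\Omega)\nu=\infty$, and $\beta_c=0$ by Lemma~\ref{lem:R}. Assume now $\E W^2<\infty$, and work in the whole tree under $\Pp^\circ$.

\emph{Upper bound.} Let each infected vertex transmit only until its next recovery or departure, and keep only the first such transmission to each child. An arrow at time $t$ after the start of this period is kept with probability at least $e^{-(\delta+\mu+\beta)t}$. This event does not involve the future of the child. By Lemma~\ref{lem:mecke} and induction, the expected number of infected vertices in generation $j$ is at least $p^j\langle1,K^j1\rangle$, where $p=\beta/(\beta+\delta+\mu)$. If $\psi\ge0$ is a unit eigenfunction for $\lambda_1$, then $\langle1,K^{2j}1\rangle\ge\lambda_1^{2j}\langle1,\psi\rangle^2$. For $\beta<\beta_c$ the sum over $j$ is finite, by Lemma~\ref{lem:R} and \eqref{eq:density}. Hence $p\lambda_1<1$, that is, $\beta(\lambda_1-1)<\delta+\mu$.

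\emph{Lower bound.} A vertex $v$ can be reinfected only if, during $(\sigma_v,b_v)$, its parent sends another arrow, or an edge to a child carries a down arrow followed by an up arrow. So $t_v$ is at most the first infectious period when neither event occurs, and at most $b_v-\sigma_v$ in any case. For the branch $\xi_{z,0}$, the mean of this bound is at most
\[
r(z)=\min\Big(\frac1\mu,\ \frac1{\delta+\mu}+e(z)\Big),\qquad e(z)=\E\big[L\min(1,\beta L+\kappa_1\beta^2w(z)L^2)\big].
\]
Let $f_j(z)\pi(dz)$ be the expected total infected time of the vertices of generation $j$ with type in $dz$. Then $f_0\le1/\mu$, and \eqref{eq:first} gives $f_{j+1}\le\beta rKf_j$. If $\|\beta rK\|<1$, then $\sum_j\langle w,f_j\rangle<\infty$. By \eqref{eq:first}, the number of infected vertices then has finite mean, so $\rho(\beta,m)=O(m)$ and $\beta\le\beta_c$. Using $r\le1/\mu$ gives $\beta_c\ge\mu/\lambda_1$.

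For the kernel $d\kappa$, take $\beta=s/d$ with $s<(\delta+\mu)/\lambda_1$. The constant $\kappa_1$ becomes $d\kappa_1$, so $e(z)\to0$ boundedly as $d\to\infty$. The relevant operator norm is at most $s\lambda_1/(\delta+\mu)+s\|eK\|_{\rm HS}$, and the last term tends to zero by dominated convergence. Thus $\beta_c(d)\ge s/d$ for large $d$. Together with the upper bound, this proves the limit.
\end{proof}

The limit in Theorem~\ref{thm:threshold} is the stability condition of the expected graph, with removal rate $\delta+\mu$. To describe the epidemic near $\beta_c$ at a fixed density, we must show that $R$ crosses $1$ with bounded slope. The obstacle is that a hub of weight $w$ can be reinfected along about $w$ edges, and each reinfection can reach about $w$ neighbors. A direct count therefore needs $\E W^3<\infty$. We recover one factor $w$ from the fact that a hub is rarely healthy once it has been infected. Relaying the infection through a neighbor is a standard device; see \cite{BBCS} and \cite[Lemma~4]{JM}.

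\begin{lemma}[Hubs]\label{lem:hub}
Let $0<\beta_0\le\beta\le B$. Given $z$ and $L$, let $q(t)$ be the probability that the root is healthy at time $t\in(0,L)$ in the core cut after generation $1$. Then
\[
w\,t\,q(t)\le C(1+t)^2,
\]
where $C$ may also depend on $\beta_0$.
\end{lemma}
\begin{proof}
First let $t\le1$. For intervals $J,J'\subset[0,t]$ with $J$ before $J'$, a \emph{relay} from $J$ to $J'$ is a child that is present without recovery marks throughout $[0,1]$, with a down arrow in $J$ and an up arrow in $J'$. Relays belong to the core. Their number is Poisson, with mean at least
\[
\kappa_0we^{-\mu-\delta}(1-e^{-\beta|J|})(1-e^{-\beta|J'|})\ge cw|J||J'| .
\]
Suppose that the root has $j\ge1$ recovery marks in $[0,t]$. They cut it into intervals $J_0,\dots,J_j$, and the longest one, $J_*$, has length at least $t/(j+1)$. The root is infected at $t$ if there is a relay from $J_0$ to the first half of $J_*$ and one from the second half of $J_*$ to $J_j$. The first relay is not needed if $J_*=J_0$, nor the second if $J_*=J_j$. Given $j$, the lengths $|J_0|$ and $|J_j|$ have densities at most $j/t$. The conditional probability of failure is therefore at most
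\[
\frac{2j}{t}\int_0^\infty e^{-cwst/(2j+2)}\,ds=\frac{4j(j+1)}{cwt^2}.
\]
Since $j$ is Poisson with mean $\delta t$, we get $q(t)\le C/(wt)$.

For $t>1$, divide $[0,t]$ into $\lceil t\rceil$ equal pieces, whose length lies in $[1/2,1]$. The root is infected at $t$ if it is connected to itself across every piece. A union bound gives $q(t)\le C\lceil t\rceil/w$.
\end{proof}

\begin{proposition}[Dependence on the infection rate]\label{prop:lip}
If $\E W^2<\infty$, then $(1+\chi(\beta))^{-2}$, understood as $0$ when $\chi=\infty$, is Lipschitz on $[\beta_0,B]$ for every $\beta_0>0$.
\end{proposition}
\begin{proof}
Cut the core after generation $k$, and let $\chi_k$ be the corresponding mean of $Y$. It is finite, by \eqref{eq:plus} and induction on $k$, and $\chi_k\uparrow\chi$. In this proof all trees are cut, $\Gamma=1+\chi_k$, and constants may depend on $\beta_0$ but not on $k$.

An arrow is \emph{pivotal} for $(x,s)$ if $x$ is infected at time $s$, but is not once the arrow is erased. Given everything except the labels, finitely many candidates matter, and each is an arrow independently with probability $\beta/B$. Differentiating this finite product measure (Russo's formula \cite{Gri}) and using Tonelli's theorem, we find that $\chi_k$ is absolutely continuous and
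\begin{equation}\label{eq:russo}
\beta\chi_k'(\beta)=\E\sum_xw_x\int\#\{\text{arrows pivotal for }(x,s)\}\,ds .
\end{equation}

Let $e$ be pivotal for $(x,s)$. We charge this pair to the last common ancestor $v$ of $x$ and the upper end of the edge of $e$, where a vertex counts as its own ancestor. The vertex $v$ is infected at some time. Let $c$ be the child of $v$ whose branch contains $e$, and let $N_c$ be the number of arrows on the edge $vc$. We bound the total charge of $v$ in terms of $\T_v^{\sigma_v}$, whose root has weight $w$ and stay $[0,L]$.

\emph{Case 1: $x$ is in the subtree of $c$.} By the choice of $v$, the arrow $e$ lies on the edge $vc$. These pairs contribute at most
\[
F_1=\sum_{(c,t):\,0<t<L}N_c\,Y(\T_c^t).
\]
In the branch $\xi_{z,t}$ of Lemma~\ref{lem:mecke}, given the stay $I_c$, the variable $N_c-1$ is Poisson with mean $2\beta|I_c|$ and independent of the subtree. By \eqref{eq:plus} and $\nu<\infty$, the product $N_cY(\T_c^t)$ has mean at most $C\Gamma$. Hence $\E[F_1\mid z,L]\le C\Gamma wL$.

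\emph{Case 2: $x=v$, or $x$ is in the subtree of another child $c'$.} Take an infection path to $(x,s)$, and let $t$ be its last time at $v$. The path uses $e$ before $t$, during an excursion that starts with a down arrow $(c,r)$, $0<r<t$. Let $A(\T)$ be the number of arrows of the core of $\T$ that lie on infection paths from its root. Then $e$ is one of at most $N_c+A(\T_c^r)$ arrows. Each arrow counted by $A$ lies on an edge below an infected vertex, between the first infection and the departure of that vertex. So \eqref{eq:sum} gives $\E A\le C\Gamma$.

Let $D_t^{c}$ be the event that the root of $\T_v^{\sigma_v}$ is healthy at $t$ when the branch of $c$ is deleted. Define $D_t^{c,c'}$ in the same way with both branches deleted. The relevant one of these events must occur, since otherwise we could reach $(v,t)$, and then $(x,s)$, without $e$. These pairs therefore contribute at most
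\[
F_2=\sum_{(c,r):\,0<r<L}\big(N_c+A(\T_c^r)\big)\Big[w\int_r^L\one_{D_t^c}\,dt+\sum_{\substack{(c',t):\ c'\ne c\\ r<t<L}}\one_{D_t^{c,c'}}Y(\T_{c'}^t)\Big].
\]
The indicators involve neither of the selected branches. Lemma~\ref{lem:mecke}, applied to $c$ and $c'$, and then Lemma~\ref{lem:hub} give
\[
\E[F_2\mid z,L]\le C\Gamma^2w^2\int_0^Lt\,q(t)\,dt\le C\Gamma^2w(1+L)^3 .
\]
Lemma~\ref{lem:hub} applies because vertices of generation $k$ receive no charge, and all other vertices keep their children.

Thus $\E[F_1+F_2]\le C\Gamma^2$. By \eqref{eq:sum} and \eqref{eq:russo}, $\chi_k'\le C(1+\chi_k)^3$ on $[\beta_0,B]$. The functions $(1+\chi_k)^{-2}$ are therefore Lipschitz uniformly in $k$, and so is their limit.
\end{proof}

\section{Second moment and equation of state}

The second term in \eqref{eq:exact} is a truncated second moment of $Y$, because
\[
\tfrac13\,y\min(1,y)\le\varphi(y)\le y\min(1,y),\qquad y\ge0 .
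\]
We show that it has the same order as the contribution of the root alone.

\begin{lemma}[Truncated second moment]\label{lem:second}
If $\chi(\beta)<\infty$, then for all $s>0$,
\[
c\,sG(s)\le\E^*\varphi(sY)\le C\Gamma^3sG(s).
\]
\end{lemma}
\begin{proof}
The lower bound follows from $Y\ge w$ on $\Omega$, since $\int w\min(1,sw)\,d\hat\pi=G(s)/\bar w$.

For the upper bound, let $x$ be an infected core vertex and $v$ an ancestor of $x$. Let $Y^+_{v,x}$ be $Y^+(\T_v^{\sigma_v})$ with the branch leading to $x$ omitted; nothing is omitted if $v=x$. Every vertex is an ancestor of $x$ or lies in one of the branches kept in these sums. Therefore
\[
\min(1,sY)\le\sum_{v\text{ ancestor of }x}\min(1,sY^+_{v,x}).
\]
Multiply by $w_xt_x$, sum over $x$ and exchange the sums. This gives $Y\min(1,sY)\le\sum_{v:\,\sigma_v<\infty}F(\T_v^{\sigma_v})$, where
\[
F=wL\min(1,sY^+)+\sum_{(c,t):\,0<t<L}Y(\T_c^t)\min(1,sY^+_{\setminus c})
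\]
and $Y^+_{\setminus c}$ omits the branch of $c$. By Lemma~\ref{lem:mecke}, Jensen's inequality and \eqref{eq:plus},
\[
\E[F\mid z,L]\le C\Gamma wL\min(1,Cs\Gamma wL)\le C\Gamma^2L(1+L)\,w\min(1,sw).
\]
Hence $\E F\le C\Gamma^2G(s)$. We conclude with \eqref{eq:sum} and \eqref{eq:density}.
\end{proof}

\begin{theorem}[Equation of state]\label{thm:state}
Under Assumptions~\ref{ass:types}--\ref{ass:infection}, suppose that $\E W^2<\infty$ and $\beta_c<\infty$ (the latter holds if $\lambda_1>1$). Fix $B>\beta_c$. Uniformly in $0<\beta\le B$ and $0\le m\le1$, the infection level $\rho=\rho(\beta,m)$ satisfies
\begin{equation}\label{eq:state}
m+(\beta-\beta_c)_+\,\rho\ \asymp\ (\beta_c-\beta)_+\,\rho+\rho\,\E\big[W^2\min(1,W\rho)\big].
\end{equation}
In particular $\rho(\beta_c,0)=0$, and $\rho(\beta,0)\to0$ as $\beta\downarrow\beta_c$.
\end{theorem}
\begin{proof}
It suffices to treat $m>0$ and then let $m\downarrow0$. By Theorem~\ref{thm:threshold}, $\beta_c>0$. By Lemma~\ref{lem:R}, $R\le1$ and $\chi\le C$ on $[\beta_c/2,\beta_c)$. Proposition~\ref{prop:lip} then gives $\eta\in(0,B-\beta_c)$ such that $\chi$ is bounded and Lipschitz on $J=[\beta_c/2,\beta_c+\eta]$.

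Since $Y$ is nondecreasing in $\beta$, \eqref{eq:density} shows that $R$ is also Lipschitz on $J$. As $R>1$ to the right of $\beta_c$, we have $R(\beta_c)=1$. The monotonicity of $R(\beta)/\beta$ now yields
\begin{equation}\label{eq:slope}
\frac1{\beta_c}\le\frac{R(\beta)-1}{\beta-\beta_c}\le C,\qquad\beta\in J\setminus\{\beta_c\}.
\end{equation}

Let $\beta\le\beta_c+\eta$. The right side of \eqref{eq:exact} lies between $m\,\E^*[e^{-\alpha BY};Z\ge1]$ and $m\,\E^*Z$. The root leaves before recovering with probability at least $\mu/(\mu+\delta)$, and then $Z\ge1$. Since $\E^*Y$ and $\E^*Z$ are bounded, Markov's inequality shows that the right side of \eqref{eq:exact} is of order $m$.

For $\beta\in J$, \eqref{eq:rhou} gives $u\asymp\rho$, and Lemma~\ref{lem:second} gives $\E^*\varphi(\alpha\beta uY)\asymp\rho G(\rho)$. Insert these estimates and \eqref{eq:slope} into \eqref{eq:exact}, after moving $(1-R)u$ to the right side if $\beta>\beta_c$. This proves \eqref{eq:state} on $J$.

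For $\beta<\beta_c/2$ we have $R\le1/2$, so $u\le Cm$ and $\rho\le Cm$. The root alone gives $\rho\ge cm$, so both sides of \eqref{eq:state} are of order $m$. For $\beta>\beta_c+\eta$ we have $\rho\ge\rho(\beta_c+\eta,0)>0$, and both sides are of order $1$.

Finally, at $m=0$, \eqref{eq:state} gives $\rho G(\rho)=0$ for $\beta=\beta_c$, and $G(\rho)\asymp\beta-\beta_c$ for $\beta>\beta_c$.
\end{proof}

Below the threshold, \eqref{eq:state} gives $\rho(\beta,m)\le Cm/(\beta_c-\beta)$, and this order is attained as $m\downarrow0$. The response to imported infection is therefore linear in the whole subcritical phase. At the threshold it is no longer linear.

\begin{corollary}[Critical exponents]\label{cor:exponents}
Under Assumptions~\ref{ass:types}--\ref{ass:infection}, suppose that $\beta_c<\infty$. As $\varepsilon\downarrow0$ and $m\downarrow0$, the infection level has the following orders.
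\[
\begin{array}{c|c|c}
\text{weights}&\rho(\beta_c+\varepsilon,0)&\rho(\beta_c,m)\\ \hline
\E W^3<\infty&\varepsilon&m^{1/2}\\
\tau=4&\varepsilon/\log(1/\varepsilon)&(m/\log(1/m))^{1/2}\\
3<\tau<4&\varepsilon^{1/(\tau-3)}&m^{1/(\tau-2)}
\end{array}
\]
For $2<\tau\le3$ we have $\beta_c=0$. As $\beta\downarrow0$, $\log(1/\rho(\beta,0))\asymp1/\beta$ if $\tau=3$, and $\rho(\beta,0)\asymp\beta^{1/(3-\tau)}$ if $2<\tau<3$.
\end{corollary}
\begin{proof}
The table follows from \eqref{eq:Gcases} and \eqref{eq:state}. For $2<\tau\le3$, take $B=1$ and put $Q(x)=\E[W\min(1,Wx)]$. On $(0,1]$, the ratio $Q(x)/x$ has order $x^{\tau-3}$ if $\tau<3$, and order $\log(2/x)$ if $\tau=3$.

Let $\hat u=\Pp(\text{there is a hit})$. A hit is either the root or a hit of some $\T_c^t$, with $(c,t)$ a down arrow from the root and $0<t<L$. Given $z$ and $L$, its probability is thus at most $m+\min(1,\kappa_1\beta wL\hat u)$. Hence $\hat u\le m+CQ(\beta\hat u)$ and $\rho\le m+C\beta\hat u$. In the other direction, \eqref{eq:fixed} and the event $\Omega$ give $u\ge cQ(\beta u)$, and $\rho\ge c\beta u$ by \eqref{eq:rhou}.

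Let $x_-$ and $x_+$ be the limits of $\beta u$ and $\beta\hat u$ as $m\downarrow0$. They are positive, since $R=\infty$ and $\hat u\ge cu$. We obtain
\[
cx_-\le\rho(\beta,0)\le Cx_+,\qquad Q(x_-)/x_-\le C/\beta,\qquad Q(x_+)/x_+\ge c/\beta,
\]
which proves both statements.
\end{proof}

\section{Extinction time}

We defined $\beta_c$ through the response to imported infection. It is also the threshold for persistence in a finite network with healthy arrivals. Let $m=0$, start from the stationary network with every agent infected, and let $T_n$ be the first time at which no agent is infected.

\begin{theorem}[Extinction time]\label{thm:time}
Under Assumptions~\ref{ass:types}--\ref{ass:infection}, the following hold as $n\to\infty$, with constants that depend on $\beta$.
\begin{itemize}
\item[(a)] If $\beta<\beta_c$, then $\Pp(T_n\le C\log n)\to1$ for some $C<\infty$.
\item[(b)] If $\beta>\beta_c$, then $\Pp(T_n\ge e^{cn})\to1$ for some $c>0$.
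\end{itemize}
\end{theorem}
\begin{proof}
(a) Here $\nu<\infty$. Call an agent \emph{exposed} at time $t$ if it has been infected at some time in $[0,t]$. Let $H_t$ be the total weight of the exposed agents present at $t$. Let $h_n(t)$ be the mean of $H_t$ when one infected agent of type law $\hat\pi$ is added to a healthy stationary network, and let $h(t)$ be the same mean in the tree under $\Pp$. By Lemma~\ref{lem:R} and dominated convergence, $h$ is bounded and tends to zero.

We first compare $h_n$ with $h$. A \emph{chain} is a sequence of distinct agents, starting from the added one, together with arrows linking them at increasing times in $[0,t]$, both ends of each arrow being present. Let $M_n$ be the sum over chains of the weight of the last agent, and let $M$ be the same sum in the tree. First infections form chains, so $H_t\le M_n$. The Mecke formula gives
\[
\E M_n\le\E M\le\nu e^{\kappa_1\beta\nu t},
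\]
and it bounds the expected number of chains with $j$ arrows by $(\kappa_1\beta\nu t)^j/j!$. Long chains are thus unlikely, uniformly in $n$. By the local convergence in the proof of Proposition~\ref{prop:limit}, $(M_n,H_t)$ converges in law to its analogue in the tree. Fatou's lemma applied to $M_n-H_t$ gives $\limsup_nh_n(t)\le h(t)$. Also, $h_n$ is bounded on compact sets uniformly in $n$. We can therefore fix $T$ such that, for all large $n$,
\begin{equation}\label{eq:contract}
e^{-\mu T}+\kappa_1\beta\int_0^Te^{-\mu s}h_n(T-s)\,ds\le\tfrac12 .
\end{equation}

Now start with every agent infected. Condition on the history up to time $t$ of the agents exposed at $t$, including the edges and arrows among them. The only information on the other agents is that they arrive after time $0$ and have received no arrow from an infected agent by time $t$. Regard the edges and arrows to the exposed agents as marks of these other agents. They then form a marked Poisson process restricted to a subset of its state space, which can be coupled as a subset of the unrestricted process. The edges among them, and the remaining stays of the exposed agents, keep their original laws.

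An agent first exposed in $(t,t+T]$ is reached by a path that leaves the set exposed at $t$ for the last time along an arrow, at some time $t+s>t$. An agent $v$ of this set that is present at $t$ is still present at $t+s$ with probability $e^{-\mu s}$, and it then sends such arrows at mean rate at most $\kappa_1\beta w_v$. The Mecke formula and \eqref{eq:contract} give $\E H_{t+T}\le\frac12\E H_t$. Since weights are at least $1$, we get $\Pp(T_n>jT)\le\E H_{jT}\le2^{-j}n\bar w$, which proves (a).

(b) Take $B\ge\beta$, so that $R(\beta)>1$. For an integer $\ell\ge2$, call a vertex \emph{admissible} if its weight and the length of its stay are at most $\ell$, and an independent uniform variable attached to it is at most $1-1/\ell$. Keep only admissible vertices, and cut every core after $\ell$ generations. The infected single branches still form a Galton--Watson process. Its mean is
\[
R_\ell=\alpha\beta\,\E^*[Y_\ell;\ \text{the root is admissible}],
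\]
where $Y_\ell$ is the truncated value of $Y$ and the root is given the full stay of a single child. By monotone convergence $R_\ell\uparrow R$, so we can fix $\ell$ with $R_\ell>1$. In this process, each individual is born at most $\ell(\ell+1)$ time units after its parent.

Consider a \emph{source}: a root with an $\Exp(\mu)$ stay whose children have intensity $\kappa_0\hat\pi\otimes\Lambda$, which is at most that of any agent. Below it, keep only the admissible vertices that arrive after time $0$. Let $g(t)$ be the expected number of infected vertices at time $t$. With positive probability, the source infects an admissible single branch during $(\ell,\ell+1)$. Every admissible vertex present from then on arrived after time $0$, so this branch contains the Galton--Watson process above. Each of its individuals stays infected for a positive mean time. Hence $\int_0^{Cj}g(t)\,dt\ge cR_\ell^j$ for all $j\ge1$, and $g(T)>2$ for some $T$.

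Discard the vertices that arrive after $T$ or do not overlap with their parent. By monotone convergence there are $k$ and $N$ for which the following variable $X\in[0,N]$ has mean greater than $2$. It is the number of vertices infected at time $T$ in the tree cut after generation $k$ if this tree has at most $N$ vertices, and it is $0$ otherwise.

Suppose that at least $\varepsilon n$ agents are infected at time $t$, and choose $\lceil\varepsilon n\rceil$ of them as sources. The agents that arrive in $(t,t+T]$ with weight and stay at most $\ell$ form a Poisson \emph{pool}, independent of the past. Thin the edges from a source to a pool agent of weight $w'$ down to probability $\kappa_0w'/(\bar wn)$. Explore the sources one after another to depth $k$, revealing the pool neighbors of one agent at a time and removing them from the pool. Abandon a source as soon as its tree has more than $N$ vertices.

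Each query multiplies the intensity of the pool by a factor of at least $1-\kappa_1\ell^2/n$, and there are at most $N\lceil\varepsilon n\rceil$ queries. For small $\varepsilon$ and large $n$, the intensity stays above $1-1/\ell$ times its initial value. By rejecting each agent found with a suitable probability, we make this factor exactly $1-1/\ell$. The explored trees are then disjoint and give independent copies of $X$. By Hoeffding's inequality, at least $\varepsilon n$ agents are infected at time $t+T$, except with probability $e^{-c'n}$. The initial population exceeds $\varepsilon n$ with probability tending to one. A union bound over $e^{c'n/2}$ periods proves (b).
\end{proof}

\section{Conclusion}

We studied the exact SIS process on sparse open networks with exponential stays and kernels comparable to a product of weights. For every positive turnover rate, the expected graph correctly predicts whether the threshold is positive. When the threshold is positive and finite, the expected graph also gives the dependence of the infection level on $\beta-\beta_c$ and on the imported infection, up to constant factors. On closed power-law networks with $\tau>3$ neither statement holds.

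The constants in \eqref{eq:state} depend on $\mu$ and are not identified here, and we have no closed formula for $\beta_c$ at a fixed density. It would be useful to describe the crossover to the closed network as $\mu\downarrow0$, and the extinction time at $\beta=\beta_c$. Growing populations and kernels that vanish on part of the type space are not covered by our proofs.

\begin{thebibliography}{99}
\bibitem{PSV} R.~Pastor-Satorras and A.~Vespignani, ``Epidemic dynamics and endemic states in complex networks,'' \emph{Phys. Rev. E}, vol.~63, 066117, 2001.
\bibitem{BBCS} N.~Berger, C.~Borgs, J.~T. Chayes, and A.~Saberi, ``On the spread of viruses on the internet,'' in \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2005.
\bibitem{CD} S.~Chatterjee and R.~Durrett, ``Contact processes on random graphs with power law degree distributions have critical value 0,'' \emph{Ann. Probab.}, vol.~37, 2009.
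\bibitem{HD} X.~Huang and R.~Durrett, ``The contact process on random graphs and Galton--Watson trees,'' arXiv:1810.06040.
\bibitem{BNNS} S.~Bhamidi, D.~Nam, O.~Nguyen, and A.~Sly, ``Survival and extinction of epidemics on random graphs with general degree,'' \emph{Ann. Probab.}, vol.~49, 2021.
\bibitem{HDM} Z.~He, S.~Dhara, and D.~Mukherjee, ``Waning immunity fails to restore a positive epidemic threshold on power-law networks,'' arXiv:2604.24684.
\bibitem{JM} E.~Jacob and P.~M\"orters, ``The spread of infections on evolving scale-free networks,'' arXiv:1512.00832.
\bibitem{JLM} E.~Jacob, A.~Linker, and P.~M\"orters, ``Metastability of the contact process on fast evolving scale-free networks,'' arXiv:1807.09863.
\bibitem{SOV} G.~L. Baptista da Silva, R.~I. Oliveira, and D.~Valesin, ``The contact process over a dynamical $d$-regular graph,'' arXiv:2111.11757.
\bibitem{SV} B.~Schapira and D.~Valesin, ``The contact process on dynamic regular graphs: monotonicity and subcritical phase,'' arXiv:2309.17040.
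\bibitem{Wu} C.~C. Wu, ``The contact process on a tree: behavior near the first phase transition,'' \emph{Stochastic Process. Appl.}, vol.~57, 1995.
\bibitem{Sch} R.~H. Schonmann, ``The triangle condition for contact processes on homogeneous trees,'' \emph{J. Stat. Phys.}, vol.~90, 1998.
\bibitem{PCC} C.~Piccardi, A.~Colombo, and R.~Casagrandi, ``Connectivity interplays with age in shaping contagion over networks with vital dynamics,'' \emph{Phys. Rev. E}, vol.~91, 022809, 2015.
\bibitem{VFP} R.~Vizuete, P.~Frasca, and E.~Panteley, ``SIS epidemics on open networks: A replacement-based approximation,'' arXiv:2403.16727.
\bibitem{AN} M.~Aizenman and C.~M. Newman, ``Tree graph inequalities and critical behavior in percolation models,'' \emph{J. Stat. Phys.}, vol.~36, 1984.
\bibitem{AB} M.~Aizenman and D.~J. Barsky, ``Sharpness of the phase transition in percolation models,'' \emph{Comm. Math. Phys.}, vol.~108, 1987.
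\bibitem{BJR} B.~Bollob\'as, S.~Janson, and O.~Riordan, ``The phase transition in inhomogeneous random graphs,'' \emph{Random Structures Algorithms}, vol.~31, 2007.
\bibitem{Lig} T.~M. Liggett, \emph{Stochastic Interacting Systems: Contact, Voter and Exclusion Processes}. Springer, 1999.
\bibitem{LP} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{DJ} L.~Dort and E.~Jacob, ``Local weak limit of dynamical inhomogeneous random graphs,'' arXiv:2303.17437.
\bibitem{Gri} G.~Grimmett, \emph{Percolation}, 2nd~ed. Springer, 1999.
\end{thebibliography}

\end{document}
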